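# Cycling of the Shadow Vertex Algorithm on a Prescribed Boundary Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

Borgwardt and Joas sorted the degenerate boundary polytopes of a linear program in $\mathbf R^n$ into classes $D(p,\cdot,\beta)$. They showed that the shadow vertex algorithm with arbitrary tie-breaking is cycle-free for $\beta\ge n-2$, and they gave cycling examples for smaller $\beta$.

We ask the question for a single, prescribed boundary polytope. Suppose that its $p$ generators are in general position and that $n\ge 20$. Then some start vector and some objective produce a cycle in the class $D(p,\cdot,\beta)$ if and only if $\beta\le n-3$, $p\ge n+2$ and $p\ge\beta+6$. The shape of the polytope plays no role. The same holds in every dimension once $p$ exceeds an absolute constant. For $\beta\ne n-3$ it holds as soon as $n\ge6$, and this bound is sharp. We also extend the criterion to polytopes in which only every $n-1$ generators are independent, provided $n\ge5$ and $p$ is large, and we give a sufficient condition for cycling that assumes no independence.

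## Introduction

Our subject is the linear program

$$\max\ v^Tx\quad\text{s.t.}\quad a_1^Tx\le1,\ \dots,\ a_m^Tx\le1,\qquad x\in\mathbf R^n,$$

together with a start vector $u$. The shadow vertex algorithm follows the optimal bases of the objectives $u+\mu v$ as $\mu$ grows. At a degenerate vertex it may meet ties, and we allow them to be broken arbitrarily.

Borgwardt and Joas [5] describe the degeneracy of a vertex by two numbers. One is the number $p$ of active restriction vectors, whose convex hull is the *boundary polytope* of the vertex. The other is the least number $\beta$ of these vectors that have a convex combination in the cone of $u$ and $v$. Their main theorem excludes cycles for $\beta\ge n-2$. For every smaller $\beta$ they construct a special boundary polytope on which a cycle occurs.

Other work on cycling also designs the restrictions along with the objective, from Hoffman [9] and Beale [3] to Hall and McKinnon [8], Zörnig [16] and Avis, Kaluzny and Titley-Péloquin [2]. Marshall and Suurballe [12] determined minimal sizes of such examples. Zörnig [15] characterized when a given closed sequence of bases is a simplex cycle. Klee and Kleinschmidt [10] showed how the parametric algorithm can be protected from cycling. More recently, Kukharenko and Sanità [11] and Black, Kafer and Sanità [4] found short exits from a degenerate vertex when a suitable direction is known.

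These results leave open on which polyhedra cycling is possible. We show that no special design is needed. Consider the conditions

$$\beta\le n-3,\qquad p\ge n+2,\qquad p\ge\beta+6.\tag{$*$}$$

They are necessary for a cycle (Theorem 1); this is the bound of [5] combined with size bounds of the classical kind [9, 12]. Our main result, Theorem 2, is the converse for **every** boundary polytope in general position. Under $(*)$, suitable $u$ and $v$ produce a cycle of six steps in the prescribed class, provided that

- $n\ge6$ and $\beta\ne n-3$, or
- $n\ge20$, or
- $p$ exceeds an absolute constant.

Only finitely many pairs $(n,p)$ are not covered. We know of no earlier result that produces cycles on an arbitrary given polyhedron of this kind.

Part 1 fixes the notation, and part 2 reduces the question to small vector configurations. Part 3 treats the cycle-free cases. In part 4 we construct the cycles. The hardest class, $\beta=n-3$, leads to a problem on crossing arcs, for which we adapt a counting argument of Ackerman and Tardos [1]. Part 5 deals with linearly dependent generators.

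## 1. The Shadow Vertex Algorithm

### 1.1 The Pivot Steps

Let $X$ be the feasible region and $x_0$ a vertex at which exactly the restrictions $1,\dots,p$ are active. We call $a_1,\dots,a_p$ the **generators** of the boundary polytope $\Sigma=CH(a_1,\dots,a_p)$. The vectors $u$ and $v$ are always linearly independent.

A basis $B$ indexes $n$ independent restriction vectors that are active at some vertex $x_B$. Its tableau is given by

$$a_j=\sum_{i\in B}\gamma_{ij}a_i,\qquad v=\sum_{i\in B}\alpha_ia_i,\qquad u=\sum_{i\in B}\eta_ia_i,\qquad \Psi_j=1-a_j^Tx_B .$$

The algorithm starts at a basis whose cone contains $u$, and it visits only bases whose cone contains some $u+\mu v$ with $\mu\ge0$. A pivot step consists of two choices.

- The leaving index $i$ minimizes $-\eta_i/\alpha_i$ subject to $\alpha_i<0$.
- The entering index $j$ maximizes $\Psi_j/\gamma_{ij}$ subject to $\gamma_{ij}<0$ (the ratio test).

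The minimum in the first choice is the largest $\mu$ for which $u+\mu v$ lies in the cone of $B$. We denote it by $\mu(B)$. If $x_B=x_0$, then every generator $a_j$ with $\gamma_{ij}<0$ passes the ratio test, since $\Psi_j=0$.

### 1.2 Sections and Gale Vectors

Let $(b_j)_{j\in F}$ be a finite family spanning a space of dimension $r$, its **rank**. Its **corank** is $k=|F|-r$. The family is in **general position** if every $r$ members are independent.

Given a vector $v$ in this space, define tableaus as above. Call the exchange of $i\in B$ for $j\notin B$ **admissible** if $\alpha_i<0$ and $\gamma_{ij}<0$. The family **carries a cycle** if, for some $v$, there is a closed sequence of admissible exchanges. After an admissible exchange the new vector has the coefficient $\alpha_i/\gamma_{ij}>0$ in $v$. Therefore:

$$\text{a vector that has just entered cannot leave in the next step.}\tag{1.1}$$

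Let $T$ and $F$ be disjoint sets of indices of generators, such that $T$ is independent and $T\cup F$ spans $\mathbf R^n$. The images of the $a_j$, $j\in F$, modulo $\operatorname{span}(a_j:j\in T)$ form a **section** of $\Sigma$, of rank $n-|T|$. Its tableaus are subtableaus of the bases that contain $T$. A section of a section is again a section.

**Gale vectors** of $(b_j)_{j\in F}$ are vectors $g_j$ spanning $\mathbf R^k$ such that the linear dependencies of the $b_j$ are exactly the vectors $(h(g_j))_{j\in F}$, where $h$ is a linear form. We use the following standard facts (cf. [14]).

- **(G1)** $B$ is a basis if and only if the $g_j$ with $j\in F\setminus B$ form a basis of $\mathbf R^k$. We call $F\setminus B$ the **cobasis**. In particular, general position passes to the Gale vectors.
- **(G2)** Row $i$ of the tableau, $z=(\gamma_{ij})_{j\in F}$, is the dependency $\sum z_jg_j=0$ with $z_i=1$ and support in $(F\setminus B)\cup\{i\}$. If $v=\sum c_jb_j$, then $\alpha_i=c^Tz$.
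- **(G3)** If we keep only a spanning subfamily of the Gale vectors, or factor out an independent subfamily, we obtain Gale vectors of a section.

For Gale vectors in the plane we write $i\to j$ if $\det(g_i,g_j)>0$. We then call $i$ the **tail** and $j$ the **head**.

## 2. Degeneracy Classes and Sections

**Definition 1** (after [5]). *Let $\beta$ be the least number of generators that have a convex combination in $\operatorname{cone}(u,v)$. Then $\Sigma$ belongs to the class $D(p,\cdot,\beta)$, where $1\le\beta\le n-1$. The middle entry is $\mathrm i$ if the generators are in general position, and $\mathrm d$ otherwise.*

**Definition 2.** *$\Sigma$ **cycles in** $D(p,\cdot,\beta)$ if there are $u,v$ for which $\Sigma$ belongs to this class and the algorithm has a closed sequence of pivot steps at $x_0$.*

**Lemma 1.** *Let $\beta\ge1$.*

*(a) If $\Sigma$ cycles in $D(p,\cdot,\beta)$, then a section with $|T|\ge\beta$ and $F=\{1,\dots,p\}\setminus T$ carries a cycle.*

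*(b) If a section with $|T|\ge\beta$ carries a cycle, then $\Sigma$ cycles in $D(p,\cdot,\beta)$, with the same number of steps. We can choose $u$ and $v$ outside all proper subspaces spanned by restriction vectors. If $X$ is bounded, we can also arrange that a run from a start basis for $u$ reaches the cycle.*

*Proof.* (a) In a step from $B$, the vector $u+\mu(B)v$ has coordinate zero at the leaving index. It therefore keeps its representation in the new basis, and $\mu(B)$ cannot decrease. Along a cycle $\mu(B)$ is constant, and so is the representation of $w=u+\mu(B)v\neq0$. The support $T$ of this representation lies in every basis of the cycle. A positive multiple of $w$ is a convex combination of $|T|$ generators, so $|T|\ge\beta$. The steps are admissible exchanges of the section.

(b) Take $S\subset T$ with $|S|=\beta$. Choose $w$ in the relative interior of $CH(a_j:j\in S)$, outside every subspace spanned by fewer than $\beta$ restriction vectors.

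The vectors $v\in\mathbf R^n$ for which the given exchanges are admissible form a nonempty open cone. Choose $v$ in this cone, outside all proper subspaces spanned by members of $\{w,a_1,\dots,a_m\}$. Put $u=w-\varepsilon v$ with $\varepsilon>0$. For all but finitely many $\varepsilon$, the vector $u$ avoids these subspaces too.

We have $w\in\operatorname{cone}(u,v)$. Suppose that a nonzero vector $\lambda w+\rho v$ lies in the span of fewer than $\beta$ restriction vectors. Then $\rho\ne0$ contradicts the choice of $v$, and $\rho=0$ contradicts the choice of $w$. Hence the class is $D(p,\cdot,\beta)$.

In any basis $B\supset S$ the coordinates $\eta_l+\varepsilon\alpha_l$ of $w$ are nonnegative, and they vanish for $l\notin S$. So every $i\in B\setminus S$ with $\alpha_i<0$ is a possible leaving index. The cycle of the section is therefore a cycle of the algorithm.

Now let $X$ be bounded. Starting at a basis of the cycle, *minimize* $v^Tx$ by the simplex method with Bland's rule, keeping $S$ in the basis. This run does not depend on $\varepsilon$. It ends at a basis $B^*\supset S$ with $\alpha_i\le0$ for all $i\in B^*\setminus S$. For small $\varepsilon$ the cone of $B^*$ contains $u$.

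A step $B\mapsto B'$ of this run exchanges some $i$ for some $j$, with $\alpha_i>0$ and $\gamma_{ij}<0$. In $B'$ we then have $\alpha'_j=\alpha_i/\gamma_{ij}<0$ and $\gamma'_{ji}=1/\gamma_{ij}<0$. The index $i$ passes the ratio test because $B$ is feasible. So the reversed run is a run of the shadow vertex algorithm from $B^*$ to the cycle. $\square$

All cycles below are obtained from Lemma 1(b) and have the additional properties stated there.

## 3. Cycle-Free Boundary Polytopes

The next two lemmas are essentially classical; see [5] for the rank and [9, 12] for the corank and the size. We prove them in the form that we need.

**Lemma 2.** *A family of rank at most 2, or of corank at most 1, carries no cycle.*

*Proof.* In rank 1 this follows from (1.1). In rank 2, (1.1) shows that the bases of a cycle have the form $\{b_t,b_{t+1}\}$, with $v=\alpha b_t+\alpha'b_{t+1}$ and $\alpha<0<\alpha'$. Then $b_{t+1}$ lies strictly between $b_t$ and $v$. The angle with $v$ decreases at each step, which is impossible in a cycle.

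In corank 0 there is only one basis. In corank 1 the Gale vectors are numbers. By (G2), an admissible exchange from the cobasis $\{j\}$ to $\{i\}$ requires $g_ig_j>0$ and $c_i/|g_i|<c_j/|g_j|$. So no cobasis recurs. $\square$

**Lemma 3.** *If a family of corank 2 with at most six members carries a cycle, then it has six members, and they can be ordered as*

$$j_0\to j_1\leftarrow j_2\to j_3\leftarrow j_4\to j_5\leftarrow j_0 .$$

*Proof.* An exchange keeps one member $l$ of the cobasis and replaces the other member $j$ by some $i$. Put

$$\phi_l(j)=\frac{c_j-c_l\,g_j^Tg_l/\|g_l\|^2}{|\det(g_l,g_j)|}.$$

By (G2), the exchange is admissible exactly if $g_i$ and $g_j$ lie strictly on the same side of the line $\mathbf Rg_l$ and $\phi_l(i)<\phi_l(j)$. In particular, $l$ keeps its role as tail or head.

Take a shortest cycle, of length $\ell$. Suppose that two of its steps, $j\mapsto i$ and $j'\mapsto i'$, keep the same $l$ in the same role. Then $\phi_l(i')<\phi_l(j)$ or $\phi_l(i)<\phi_l(j')$. In either case a single exchange replaces a part of the cycle containing both steps, a contradiction.

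The cobases are therefore $\{j_t,j_{t+1}\}$ with $t\in\mathbf Z/\ell$. Tails and heads alternate, the tails are distinct, and the heads are distinct. Moreover $j_t\ne j_{t+1}$, and $j_t\ne j_{t+3}$ by (1.1).

If $\ell\le4$, the cycle lies in a section of rank at most 2, contrary to Lemma 2. If $\ell=6$, we have the assertion.

Let $\ell\ge8$. Two of $j_t,\dots,j_{t+6}$ coincide, and their distance can only be 5. So $j_t=j_{t+5}$ or $j_{t+1}=j_{t+6}$. Both cannot hold, since the same pair would then be oriented both ways. After a shift, and a reflection of the plane if necessary, $j_t=j_{t+5}$ holds for all even $t$, and these indices are the tails.

Put $y_s=j_{2s}$ for $s\in\mathbf Z/q$, where $q=\ell/2\in\{4,5,6\}$. Then $y_s\to y_{s-2}$ and $y_s\to y_{s-3}$ for all $s$. Since $q$ equals $2+2$, $2+3$ or $3+3$, some pair is again oriented both ways. $\square$

**Theorem 1.** *If an arbitrary boundary polytope cycles in $D(p,\cdot,\beta)$, then $(*)$ holds.*

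*Proof.* The section of Lemma 1(a) has rank at most $n-\beta$, corank $p-n$, and at most $p-\beta$ members. By Lemma 2 its rank is at least 3 and its corank at least 2. It has at least six members: for corank 2 by Lemma 3, and otherwise by adding rank and corank. $\square$

In low dimensions there are further cycle-free polytopes. Call seven generators in general position in $\mathbf R^5$ **neighbourly** if the dependency among any six of them has three positive and three negative coefficients. An example is given by seven points $(1,t,t^2,t^3,t^4)$, the vertices of a cyclic polytope.

**Lemma 4.** *There is no cycle, for any $u$ and $v$, in the following two cases:*

*(a) $n=5$, $p=7$, and the generators are neighbourly;*

*(b) $n=4$, and the generators are the vertices of a pyramid over a convex polygon.*

*Proof.* (a) The line through each Gale vector splits the other six evenly. Numbering them counterclockwise modulo 7, we get $i\to i+1,\,i+2,\,i+3$. By Lemma 1(a), some index, say 0, stays in the basis during a cycle. Lemma 3 then gives an alternating hexagon on $1,\dots,6$. Each of its three tails points to two heads, and each head is reached from two tails.

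Within $\{1,\dots,6\}$, the index 1 is reached only from 5 and 6, and 5 points only to 6 and 1. If 1 were a head, then 5 and 6 would be tails, and 5 would lack a second head. So 1 is a tail. The indices 5 and 6 each point to 1 and to only one other index, so both are heads. The index 2 is reached only from 1 and 6, so it is a tail. The head 6 is reached only from 3, 4 and 5, so 3 and 4 are tails. This gives four tails, a contradiction.

(b) Every basis consists of the apex and a triangle of the polygon. An admissible exchange crosses a side of the triangle into a triangle on the other side. By (1.1), the next exchange crosses a different side of the new triangle. Hence the number of polygon vertices beyond the crossed side decreases strictly. $\square$

## 4. Construction of Cycles

We first give a test that produces an objective from a polygon of Gale vectors. The use of a theorem of the alternative is in the spirit of [15]. For $k=2$ the test is a form of Beale's planar picture [2, 3].

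**Lemma 5.** *Let $g_t\in\mathbf R^k$, $t\in\mathbf Z/q$, be the Gale vectors of a family with $q\ge k+2$ members, and let every $k$ consecutive ones be independent. Suppose that for each $t$ a linear form $h_t$ vanishes on $g_{t+1},\dots,g_{t+k-1}$ and is positive on $g_t$ and $g_{t+k}$. If*

$$h_t(y)\ge0\ \text{ for all }t\quad\Longrightarrow\quad y=0,\tag{4.1}$$

*then the family carries a cycle of $q$ steps.*

*Proof.* Consider the cobases $N_t=\{t,\dots,t+k-1\}$. In the step from $N_t$ to $N_{t+1}$, the index $t+k$ leaves the basis and $t$ enters it. By (G2), the pivot row is the dependency $z^t$ supported on $\{t,\dots,t+k\}$ with $z^t_{t+k}=1$. Applying $h_t$ shows that $z^t_t<0$. It remains to find $c$ with $c^Tz^t<0$ for all $t$.

If there is no such $c$, Gordan's theorem gives $\lambda_t\ge0$, not all zero, with $\sum\lambda_tz^t=0$. We can then choose vectors $x^t\in\mathbf R^q$, $t\in\mathbf Z/q$, with $x^{t+1}=x^t+\lambda_tz^t$. The coordinate $j$ changes only in the steps $t=j-k,\dots,j$. So it has the same value in all $x^t$ with $j\notin N_t$. After adding a constant vector we may assume that each $x^t$ is supported on $N_t$.

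The vector $y=\sum_jx^t_jg_j$ does not depend on $t$. Evaluating it with $x^{t+1}$, we obtain

$$h_t(y)=x^{t+1}_{t+k}\,h_t(g_{t+k})=\lambda_t\,h_t(g_{t+k})\ge0 .$$

The inequality is strict for some $t$. This contradicts (4.1). $\square$

For $k=2$, the forms $h_t$ exist exactly if the arrows along the polygon alternate. The two inequalities $h_{t-1}(y)\ge0$ and $h_t(y)\ge0$ describe $\operatorname{cone}(g_t,g_{t+1})$. So (4.1) holds whenever two of these cones meet only in the origin.

**Lemma 6.** *Among eight pairwise independent vectors in $\mathbf R^2$, some six can be ordered to satisfy Lemma 5. The same holds for seven vectors, unless the line through each of them splits the other six evenly.*

*Proof.* Number the $q\in\{7,8\}$ vectors counterclockwise modulo $q$. Then $i$ points exactly to $i+1,\dots,i+o(i)$, for some number $o(i)$. We have $\sum o(i)=\binom q2$. If $i\to i+s$, then $i+s'\to i+s''$ whenever $0\le s'<s''\le s$. In particular, $o(i+1)\ge o(i)-1$.

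Suppose that two consecutive values, say $o(0)$ and $o(1)$, are at least 4. Then we take

$$1\to2\leftarrow0\to4\leftarrow3\to5\leftarrow1 .$$

The cones of $(g_1,g_2)$ and $(g_3,g_4)$ meet only in the origin.

Otherwise $o(i)\le4$ and $o(i)+o(i+1)\le7$ for all $i$. For $q=8$ the sum 28 forces the values to alternate between 4 and 3. Then $i\to i+4\to i$ for some $i$, which is impossible.

For $q=7$, either all values equal 3, or we may assume $o(0)=4$. In the second case $o(1)=3$ and $o(6)\le3$, so $5\to1$ and $3\to6$. We take

$$0\to1\leftarrow5\to6\leftarrow3\to4\leftarrow0 .$$

The cones of $(g_0,g_1)$ and $(g_3,g_4)$ meet only in the origin. $\square$

Six Gale vectors in the plane belong to a section of rank 4. For $\beta=n-3$ we need a section of rank 3, and so we pass to Gale vectors in $\mathbf R^3$. Regard vectors in general position in $\mathbf R^3$ as points of the unit sphere, and join each pair by the shorter great circle arc. Two such arcs have at most one common point, and no arc passes through a third of the given points.

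**Lemma 7.** *If three arcs cross pairwise in three distinct points, then their six endpoints can be ordered to satisfy Lemma 5.*

*Proof.* The three crossing points are linearly independent, since the arcs lie on different great circles. Choose coordinates in which they are $e_1,e_2,e_3$. Each arc contains two of them in its interior and is shorter than a half circle. After positive scaling, the endpoints are therefore

$$\begin{aligned}
g_1&=(s_1,-1,0),& g_3&=(0,s_2,-1),& g_5&=(-1,0,s_3),\\
g_2&=(-1,t_1,0),& g_4&=(0,-1,t_2),& g_6&=(t_3,0,-1),
\end{aligned}$$

with $s_i,t_i>0$ and $s_it_i>1$.

For the pairs $(g_1,g_2)$, $(g_3,g_4)$, $(g_5,g_6)$ take the forms $-y_3$, $-y_1$, $-y_2$. Each has the value 1 on the two neighbours of its pair.

For $(g_2,g_3)$ take $t_1y_1+y_2+s_2y_3$. Its values on $g_1$ and $g_4$ are $s_1t_1-1>0$ and $s_2t_2-1>0$. The two remaining forms arise by cyclic symmetry.

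The first three forms are nonnegative only if $y\le0$. The fourth is then nonnegative only if $y=0$. $\square$

The next proof adapts the discharging method of [1]. The additional difficulty is that three arcs through a single point are useless for Lemma 7. We cannot perturb them away, because the polytope is prescribed.

**Lemma 8.** *Among the arcs spanned by 23 vectors in general position in $\mathbf R^3$, some three cross pairwise in three distinct points.*

*Proof.* Suppose not, and put $N=23$. The $N$ original points and the crossing points subdivide the arcs into a simple connected graph on the sphere. For a face $f$, let $|f|$ be its number of corners and $\nu(f)$ the number of corners at original points. By assumption, no triangular face has $\nu(f)=0$.

Give each face the charge $|f|+\nu(f)-4\geq 0$, and each crossing point $x$ the charge $\deg x-4\geq0$. By Euler's formula,

$$\sum_f(|f|-4)+\sum_{\text{all vertices }x}(\deg x-4)=-8 .$$

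The sum of the $\nu(f)$ equals the sum of the degrees of the original points. So the total charge is $4N-8$.

We now pay $1/6$ to each of the $N(N-1)$ corners at original points. Such a corner is paid by its own face, unless that face is a triangle with $\nu=1$. In that case we start a walk at the side opposite the corner, directed out of the triangle, and repeat the following.

1. If an endpoint of the current side has degree at least 6, that endpoint pays and the walk stops.
2. Otherwise we cross the side. If we enter a quadrilateral with $\nu=0$, its opposite side becomes the current side.
3. If we enter any other face, that face pays and the walk stops.

A walk can be retraced uniquely from any stage. Hence all walks together reach each side at most once from each direction, and every walk stops.

A walk passes only between crossing points of degree 4. Its two flanks therefore stay on the two arcs that issue from its initial corner. These arcs do not meet again, so the walk never enters a triangle.

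It follows that every paying face has $|f|+\nu(f)\ge5$. It pays once for each corner at an original point, and at most once for each side between two crossing points. In total it pays at most $|f|/6$, and

$$|f|/6\le\max(1,|f|-4)\le|f|+\nu(f)-4 .$$

A crossing point of degree $D\ge6$ pays at most $2D/6\le D-4$. Thus nobody pays more than their charge, and $N(N-1)/6\le4N-8$. For $N=23$ this reads $506\le504$, a contradiction. $\square$

For small $n$ and large $p$ we work with the generators themselves.

**Lemma 9.** *There is a constant $R$ such that every family of $R$ vectors in general position in $\mathbf R^4$ has a section of rank 3 that carries a cycle of six steps.*

*Proof.* By Ramsey's theorem, for suitable $R$ there are seven vectors $b_1,\dots,b_7$ whose $4\times4$ determinants, taken in increasing order, all have the same sign. We may assume that it is positive.

Factor out $b_4$ and write $[ijl]=\det(b_i,b_j,b_l,b_4)$. For $i<j<l$, its sign is $(-1)^s$, where $s$ is the number of these indices that exceed 4. The dependency among $b_1,b_3,b_4,b_5,b_7$ has alternating signs. So with positive $\lambda_1,\lambda_3,\lambda_5,\lambda_7$ we can define

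$$v=\lambda_1b_1-\lambda_3b_3\equiv\lambda_5b_5-\lambda_7b_7\pmod{b_4}.$$

By Cramer's rule, the exchange from $\{l,i,j\}$ to $\{i,j,l'\}$ is admissible if both $[ijl']$ and $[ijv]$ have the sign opposite to $[ijl]$. The following table gives a cycle.

| $l$ | $i,j$ | $l'$ | $[ijl]$ | $[ijl']$ | $[ijv]$ |
|---|---|---|---|---|---|
| 3 | 2, 1 | 7 | $-$ | $+$ | $-\lambda_3[213]>0$ |
| 2 | 1, 7 | 6 | $+$ | $-$ | $-\lambda_3[173]<0$ |
| 1 | 7, 6 | 5 | $-$ | $+$ | $\lambda_5[765]>0$ |
| 7 | 6, 5 | 3 | $+$ | $-$ | $-\lambda_7[657]<0$ |
| 6 | 5, 3 | 2 | $-$ | $+$ | $\lambda_1[531]>0$ |
| 5 | 3, 2 | 1 | $+$ | $-$ | $\lambda_1[321]<0$ |

$\square$

**Theorem 2.** *Let $\Sigma$ be any boundary polytope whose $p$ generators are in general position, and let $1\le\beta\le n-1$. Assume one of the following:*

*(a) $n\ge6$ and $\beta\ne n-3$;*

*(b) $n\ge20$;*

*(c) $p\ge R+15$, where $R$ is the constant of Lemma 9.*

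*Then $\Sigma$ cycles in $D(p,\mathrm i,\beta)$ if and only if $(*)$ holds. In that case there is a cycle of six steps. The bound $n\ge6$ in (a) cannot be lowered to 5.*

*Proof.* Necessity is Theorem 1. Assume $(*)$.

(a) Here $\beta\le n-4$ and $p\ge n+2$. Any $n+2$ generators have $n+2\ge8$ pairwise independent Gale vectors in the plane. By Lemmas 6 and 5 and by (G3), a section of rank 4 carries a cycle of six steps. It has $|T|=n-4\ge\beta$, so Lemma 1(b) applies.

(b) By (a) we may assume $\beta=n-3$, and then $p\ge n+3$. Any $n+3$ generators have $n+3\ge23$ Gale vectors in general position in $\mathbf R^3$. Lemmas 8, 7 and 5 give a section of rank 3 with a cycle of six steps. Apply Lemma 1(b).

(c) By (b) we may assume $n\le19$, and $(*)$ gives $n\ge4$. Factoring out $n-4$ generators leaves $p-n+4\ge R$ vectors in general position in $\mathbf R^4$. Apply Lemmas 9 and 1(b).

Finally, the polytope of Lemma 4(a) satisfies $(*)$ with $n=5$, $p=7$, $\beta=1$, and it does not cycle. $\square$

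**Remarks.**

1. Let $n=5$ and assume general position. By the second part of Lemma 6, $\Sigma$ cycles in $D(p,\mathrm i,1)$ whenever some seven generators are not neighbourly. So for $p=7$, Lemma 4(a) describes the only exception.
2. The bound 20 is needed only because of concurrent arcs. A simple topological graph on $N\ge4$ vertices without three pairwise crossing edges has at most $6.5N-20$ edges [1]. Hence eleven vectors always span three pairwise crossing arcs. So (b) holds already for $n\ge8$ if, for some $n+3$ generators, no three arcs between their Gale vectors share a crossing point.

Admissible exchanges are exactly the pivot steps of the ordinary simplex method at $x_0$. The proof of (a) therefore also gives the following.

**Corollary.** *Let $n\ge6$, and let the active restriction vectors at a vertex be in general position. With free choice of pivots, the simplex method can cycle at this vertex for some objective if and only if at least $n+2$ restrictions are active. It can then do so for a nonempty open cone of objectives.*

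## 5. Linearly Dependent Generators

The standing assumption (2.1) of [5] implies that every $n-1$ restriction vectors are independent. Under this weaker hypothesis the criterion survives with larger constants, except in dimension four.

**Theorem 3.** *There is a constant $p_1$ with the following property. Let every $n-1$ generators of $\Sigma$ be independent, let $1\le\beta\le n-1$, and assume one of the following:*

*(a) $n\ge13$ and $\beta\ne n-3$;*

*(b) $n\ge251$;*

*(c) $n\ge5$ and $p\ge p_1$.*

*Then $\Sigma$ cycles in $D(p,\cdot,\beta)$ if and only if $(*)$ holds. For $n=4$ this equivalence has counterexamples with every $p\ge7$.*

*Proof.* Necessity is Theorem 1, so assume $(*)$. Consider $n+k$ generators that span $\mathbf R^n$. A hyperplane through the origin of $\mathbf R^k$ contains at most $k$ of their Gale vectors. Otherwise there would be a dependency among at most $n-1$ generators.

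(a) Take $k=2$. Each line contains at most two of the $n+2\ge15$ Gale vectors, so eight of them are pairwise independent. Continue as in Theorem 2(a).

(b) We may assume $\beta=n-3$. Take $k=3$ and a maximal spanning subfamily of Gale vectors in general position, of size $s$. Every other Gale vector lies in a plane spanned by two of these. Each such plane contains at most one further vector. Hence $254\le n+3\le s+\binom s2$, which gives $s\ge23$. Continue as in Theorem 2(b).

(c) We may assume $n\le250$. Factor out $n-5$ generators. This leaves $p-n+5$ vectors in $\mathbf R^5$, every four of which are independent. If $p_1$ is large enough, Ramsey's theorem gives $R+1$ of them whose 5-element subsets are either all independent or all dependent.

In the first case, factor out one of them. In the second case they span a 4-dimensional subspace, and we factor out a member of the family outside it. Either way we obtain a section of rank 4 with at least $R$ vectors in general position. Apply Lemmas 9 and 1(b).

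The pyramids of Lemma 4(b), with $\beta=1$, are the counterexamples for $n=4$. $\square$

If no independence is assumed, the numbers $n$, $p$ and $\beta$ do not decide the question. To see this, split a basis into $k$ blocks of size at least two, and add the barycentre of each block as a generator. Every exchange stays within one block, and each block has corank 1. By Lemma 2 there is no cycle.

In this example, the tableau rows restricted to the nonbasic generators have only $k=p-n$ different directions. Up to a constant factor, no cycle-free polytope of large dimension has more.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $\Sigma$ be an arbitrary boundary polytope and $B$ one of its bases. Suppose that the matrix $(\gamma_{ij})_{i\in B,\ j\in\{1,\dots,p\}\setminus B}$ has more than $C(p-n)$ nonzero, pairwise non-proportional rows. Then $\Sigma$ cycles in $D(p,\cdot,\beta)$ for every $\beta$ with $1\le\beta\le n-10$.*

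*Proof.* We use a theorem of Geelen and Whittle [7]; see also [13]. For all $\ell$ and $t$ there is a constant $C$ such that every simple matroid of rank $k$ with more than $Ck$ elements has a $U_{2,\ell}$-minor or an $M(K_t)$-minor. Take $\ell=8$ and $t=256$.

By (G2), the negatives of the given rows, together with the unit vectors of $\mathbf R^{p-n}$, are Gale vectors of the generators. Their matroid therefore has one of the two minors. Every minor arises by the operations of (G3). A $U_{2,8}$-minor gives eight pairwise independent Gale vectors of a section in the plane, and Lemmas 6, 5 and 1(b) apply.

Now suppose that the Gale vectors of a section represent $M(K_{256})$. Graphic matroids are uniquely representable up to linear maps and scaling [14]. So we may assume that the vector of the edge $ij$ is a positive multiple of $e_i-e_j$ or of $e_j-e_i$. This defines a tournament on 256 vertices, which contains a transitive subtournament on nine vertices $1,\dots,9$.

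Divide these nine vertices into three groups by their residues modulo 3, and distribute the other vertices arbitrarily. Between any two groups at least three edges run in each direction. Factor out a spanning tree of each group. The edges between groups become vectors in a plane, lying on three lines, with at least three vectors on each of the six rays.

Number the rays $0,\dots,5$ counterclockwise. Choose twelve vectors with distinct indices on the rays

$$0\to2\leftarrow1\to3\leftarrow2\to4\leftarrow3\to5\leftarrow4\to0\leftarrow5\to1\leftarrow0,$$

where the last entry closes the polygon. (Network cycles with two rows were studied by Cunningham and Klincewicz [6].) The cones of the pairs $(0,2)$ and $(3,5)$ meet only in the origin. By Lemma 5, a section of rank $12-2=10$ carries a cycle. Lemma 1(b) completes the proof. $\square$

## Conclusion

For generators in general position, and apart from finitely many pairs $(n,p)$, the conditions $(*)$ decide for each individual boundary polytope whether the shadow vertex algorithm can cycle in a given class. Whenever they hold, protection has to come from the choice of $u$ and $v$ or from the tie-breaking rule, since no shape of the polytope provides it.

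The cases in general position that we have not settled all have $p<R+15$. They are $\beta=n-3$ with $4\le n\le19$, and $n=5$, $\beta=1$, $p\ge8$ with every seven generators neighbourly. We do not claim that the constants 20, 13 and 251 are best possible, and $R$, $p_1$ and $C$ are presumably much larger than necessary.
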